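\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fun}{\mathcal{F}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\ctw}{\operatorname{ctw}}
\newcommand{\cpw}{\operatorname{cpw}}
\newcommand{\fsw}{\operatorname{fsw}}
\newcommand{\Search}{\mathsf{Search}}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{From Structure Back to Width:\\ Compiling Formulas of Bounded Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
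Circuits of small treewidth can be compiled to deterministic structured DNNFs
(d-SDNNFs), with a size singly exponential in the treewidth. Amarilli, Monet and
Senellart showed that this is optimal for monotone formulas of bounded arity and
degree, and asked whether these two bounds can be relaxed. We prove a converse
to their compilation theorem for \emph{all} formulas of bounded arity, with no
assumption of monotonicity or degree. If a CNF of arity~$k$ on $n$ variables has
a structured DNNF of size $s\geq n$, even a nondeterministic one, then it is
equivalent to a circuit of pathwidth $(k\log s)^{O(k)}$. The same holds for a
DNF of arity~$k$ with a d-SDNNF of size~$s$. In fact, it suffices that the
communication matrices along some v-tree have rank at most~$s$. Hence, for CNFs
of constant arity, structured circuits can be made deterministic and negated
with a quasi-polynomial increase in size. For determinization, we show that size
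$n^{\Omega(\log n)}$ can be necessary already at arity two. We also give a width
parameter of formulas which, for constant arity, is polylogarithmic exactly when
quasi-polynomial d-SDNNFs exist. This characterization applies to the lineage of
any fixed union of conjunctive queries on any family of instances. All our
bounds concern sizes, not compilation times.
\end{abstract}

\section{Introduction}

To find the probability of a query on a probabilistic database, one can build
its \emph{lineage}, a Boolean function of the facts, and compile it to a circuit
class on which counting is easy~\cite{SORK,JS}. Two kinds of restrictions are
commonly used for this purpose. One can bound the \emph{width} of the circuit,
such as its treewidth or pathwidth. Or one can impose \emph{structure}, by
requiring conjunctions to partition the variables along a fixed tree, called a
v-tree. This leads to structured DNNFs (SDNNFs), whose deterministic version
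(d-SDNNFs) supports counting. Amarilli, Monet and Senellart~\cite{AMS} showed
that width yields structure: circuits have d-SDNNFs of size singly exponential
in their treewidth.

This paper is about the opposite direction. Does a small structured circuit
always come from an equivalent circuit of small width? The answer given
in~\cite{AMS} is positive for monotone CNFs of bounded \emph{arity} (clause
size) and bounded \emph{degree} (occurrences per variable). With arity~$k$ and
degree~$d$, every SDNNF for such a CNF $\phi$ has size
$2^{\Omega(\tw(\phi)/(k^3d^2))}$, and likewise for d-SDNNFs and monotone DNFs.
Its authors ask whether the bounds on degree and arity can be relaxed. The
degree bound is the serious one for databases: the lineage of a fixed union of
conjunctive queries always has bounded arity, but a fact can take part in any
number of matches. Without this bound, the treewidth of the formula is no longer
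the right measure. For instance, the monotone CNF of the complete graph has
treewidth $n-1$, yet it only says that at most one variable is false.

We remove the assumptions of degree and monotonicity, at the price of a
polynomial loss in the exponent. Our first contribution, stated in
Section~\ref{sec:upper} and proved in Section~\ref{sec:proof}, is an \emph{upper
bound} that builds a narrow circuit from a hypothesis on matrix ranks alone.

\begin{result}[Theorem~\ref{thm:main}]\label{res:main}
Let $\phi$ be a CNF or DNF of arity~$k$ on $n$ variables. Assume that, for some
v-tree and some field, the communication matrix of $\phi$ at every node has rank
at most $r$, where $r\geq2$. Then $\phi$ is equivalent to a circuit of pathwidth
$O(k\log r\log n)^k\log n$.
\end{result}

For arbitrary functions, Bova and Szeider~\cite{BS} bound circuit treewidth
\emph{linearly} in the width of their structured representations. For constant
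arity, our bound is \emph{polylogarithmic}. For a single cut, the corresponding
statement is classical in two-party communication complexity~\cite{AUY,LS}. The
difficulty is to serve all cuts of the tree with one computation. Our tool for
this is a lemma on subspaces of tensor products (Lemma~\ref{lem:tensor}). Its
potential function is inspired by Kempf's optimal filtrations~\cite{Kempf} and
by entropy functionals of tensors~\cite{Strassen,CVZ}.

Our second contribution (Section~\ref{sec:lower}) is a width parameter of
formulas, the \emph{free splitwidth}, which gives corresponding \emph{lower
bounds}.

\begin{result}[Theorem~\ref{thm:char}]\label{res:char}
Let $\phi$ be a CNF of arity~$k$ on $n$ variables, of free splitwidth~$w$. Every
SDNNF for $\phi$, and every d-SDNNF for the DNF $\neg\phi$, has size at least
$2^w-1$. Conversely, both $\phi$ and $\neg\phi$ have d-SDNNFs of size
$2^{(k(w+1)\log n)^{O(k)}}$.
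\end{result}

For monotone formulas, free splitwidth is a hypergraph parameter that
generalizes the dncpi-sets used in~\cite{AMS}. On graphs it is exactly
sim-width~\cite{KKST}. The closest earlier results for unbounded degree concern
graphs. Razgon~\cite{Razgon} characterized the OBDD size of monotone 2-CNFs up
to a quasi-polynomial, and asked about tree-shaped representations and higher
arity. Bergougnoux, Korhonen and Razgon~\cite{BKR} used branching to solve
maximum independent set in quasi-polynomial time on graphs of bounded sim-width.
For general CNFs, d-SDNNF upper bounds are known from the number of projections
or subfunctions along a v-tree~\cite{BCMS15,TDD}. These numbers measure one-way
communication across a cut, and can be exponentially larger than its rank.

Our third contribution is a consequence for the succinctness of circuit classes.

\begin{result}[Corollary~\ref{cor:collapse} and Proposition~\ref{prop:tight}]
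If a CNF of arity~$k$ has an SDNNF of size $s\geq n$, or a DNF of arity~$k$ has
a d-SDNNF of size $s\geq n$, then the formula and its negation have d-SDNNFs of
size $2^{(k\log s)^{O(k)}}$. Some monotone CNFs of arity two have SDNNFs of
polynomial size but need d-SDNNFs of size $n^{\Omega(\log n)}$.
\end{result}

By contrast, determinizing an SDNNF for an arbitrary function can take
exponential size~\cite{BCMS16,AMS}. Negating a d-SDNNF is known to take
superpolynomial size~\cite{VS,ABLV}, and Arenas et al.~\cite{ABLV} ask whether
the cost can be exponential. We rule this out for functions that have a CNF or a
DNF of constant arity.

Last, Section~\ref{sec:lineages} applies Result~\ref{res:char} to query
evaluation.

\begin{result}[Corollary~\ref{cor:lineage}]
Fix a union of conjunctive queries with disequalities, over any signature. On
any family of instances, its lineages have d-SDNNFs of quasi-polynomial size if
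and only if they have circuits of polylogarithmic treewidth, if and only if the
hypergraphs of minimal matches have polylogarithmic free splitwidth.
\end{result}

The exponents in our upper bounds grow with the arity, and the circuits that we
obtain may follow a different v-tree from the original one. We prove that these
circuits exist, but do not bound the time needed to find them.

\section{Preliminaries}

\paragraph{Valuations and formulas.}
Throughout, $X$ is a set of $n\geq4$ Boolean variables, and $\log$ is in base
two. A \emph{term} on $Y\subseteq X$ is a partial valuation $t$ of~$Y$; its
\emph{size} $|t|$ is the number of variables that it assigns. We view terms and
valuations as sets of assignments, so that $t\subseteq\nu$ means that $\nu$
extends~$t$. Terms are \emph{compatible} if their union is a term. The
\emph{arity} of a CNF or DNF is the maximal size of its clauses. We assume that
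formulas are not constant and have no repeated clauses. We treat a DNF as the
negation of a CNF of the same arity. A quantity is \emph{quasi-polynomial} if it
is at most $2^{(\log n)^{O(1)}}$.

\paragraph{Circuits and width.}
A \emph{circuit} is a directed acyclic graph with one input gate per variable,
with $\neg$-gates, and with $\wedge$- and $\vee$-gates of arbitrary fan-in. Its
size is its number of gates and wires. Its treewidth and pathwidth are those of
its underlying graph. Recall that a \emph{path decomposition} is a sequence of
sets of vertices, called \emph{bags}, such that each edge lies in a bag and each
vertex occupies a nonempty interval of bags. Its width is the maximal bag size
minus one. We write $\ctw(f)$ and $\cpw(f)$ for the least treewidth and
pathwidth of a circuit computing~$f$. Thus $\ctw(f)\leq\cpw(f)$ and
$\cpw(\neg f)\leq\cpw(f)+1$.

\paragraph{Structured circuits.}
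A \emph{v-tree} is a rooted full binary tree whose leaves are the variables
of~$X$. We write $X_u$ for the set of leaves below a node~$u$. A node counts as
being both \emph{below} and \emph{above} itself. The \emph{height} is the
maximal number of nodes on a branch. An \emph{SDNNF} is a circuit with a v-tree,
in which negations apply only to variables, $\wedge$-gates have at most two
inputs, and for each binary $\wedge$-gate there is a node with children
$u_1,u_2$ such that the two inputs use only variables of $X_{u_1}$ and $X_{u_2}$
respectively. It is a \emph{d-SDNNF} if no valuation satisfies two inputs of the
same $\vee$-gate.

We use the compilation theorem of~\cite{AMS} in the form given in its journal
version, which also treats unambiguous OBDDs (uOBDDs).

\begin{theorem}[{\cite[Corollary~4.3 and Theorem~4.4]{ACMS}}]\label{thm:ams}
Every Boolean function $f$ on $X$ has a d-SDNNF of size $n\,2^{O(\ctw(f)+1)}$
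and a uOBDD of size $n\,2^{O(\cpw(f)+1)}$.
\end{theorem}

\paragraph{Rectangles and rank.}
A \emph{rectangle} for $Y\subseteq X$ is the product of a set of valuations
of~$Y$ and a set of valuations of $X\setminus Y$. For a field $\FF$ and a
function $G\colon\{0,1\}^X\to\FF$, let $\rk_Y(G)$ be the rank of the matrix of
values of~$G$ whose rows and columns are the valuations of $Y$ and of
$X\setminus Y$. We say that $G$ has \emph{rank at most $r$ along} a v-tree if
$\rk_{X_u}(G)\leq r$ for all its nodes~$u$. Boolean functions are viewed as
taking the values $0$ and~$1$ of~$\FF$.

\begin{theorem}[{\cite{PD}, \cite[Theorem~13]{BCMS16}}]\label{thm:rect}
Consider an SDNNF of size~$s$ and a node $u$ of its v-tree. Its set of models is
a union of at most $s$ rectangles for~$X_u$. For a d-SDNNF, these rectangles can
be chosen disjoint.
\end{theorem}

In particular, a d-SDNNF of size $s$ computes a function of rank at most~$s$
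along its v-tree.

\section{Upper Bounds}\label{sec:upper}

We state our upper bound for a function $G$ with values in an arbitrary field. A
term $t$ \emph{kills} $G$ if $G(\nu)=0$ for all $\nu\supseteq t$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds. Let $k\geq1$
and $r\geq2$, and let $G\colon\{0,1\}^X\to\FF$ have rank at most~$r$ along some
v-tree. Then there is a circuit of pathwidth at most
\[
  (c\,k\log r\log n)^k\,\log n
\]
that accepts every valuation $\nu$ with $G(\nu)\neq0$, and rejects every
valuation that extends a term of size at most~$k$ killing~$G$.
\end{theorem}

If $G$ is nonzero exactly on the models of a CNF $\phi$ of arity~$k$, then the
circuit computes~$\phi$: the term that falsifies a clause of $\phi$ kills~$G$.
This gives Result~\ref{res:main} for CNFs. For a DNF $\psi$, we take $G=1-\psi$,
which increases ranks by at most one, and we negate the resulting circuit.

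\paragraph{Why two-party protocols do not suffice.}
For each single cut, a formula of low rank with few clauses has a short
two-party protocol~\cite{LS}. However, its players have unlimited power, whereas
in a narrow circuit each player must in turn be simulated across the smaller
cuts. Consider
\[
  \bigwedge_{i}(\neg x_i\vee\neg y_i\vee\neg z_i)\ \wedge\
  \bigwedge_{i<j}(\neg z_i\vee\neg z_j).
\]
This function has rank $O(n)$ across every cut. A player who holds all $x_i$ and
$y_i$ is free to announce whether some $x_i\wedge y_i$ is true. But if the tree
goes on to separate the $x_i$ from the~$y_i$, this announcement requires solving
set disjointness. We must therefore choose questions whose answers stay cheap
all the way down the tree.

Our questions have the following form: given some spaces of functions of low
rank, find a small part of the input that kills a noticeable fraction of their
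dimensions. We show that such a question at one node reduces to $O(k\log r)$
questions of the same form at its children. The variables of a clause are
separated at most $k-1$ times along the tree, so the reduction is nested only
$k-1$ times.

\section{Proof of the Upper Bound}\label{sec:proof}

We first balance the v-tree and prove the lemma on tensor products. We then
define the questions, which we call tests, and a procedure that answers them.
Finally, we turn the procedure into a circuit.

\subsection{Prerequisites}

The first lemma is the usual balancing argument for trees.

\begin{lemma}\label{lem:balance}
If $G$ has rank at most $r$ along a v-tree, then it has rank at most $r^2$ along
a v-tree of height $O(\log n)$.
\end{lemma}

\begin{proof}
Call \emph{piece} a set of the form $X_u$, or $X_u\setminus X_v$ with $v$
strictly below~$u$, in the given v-tree. Every piece $Y$ has $\rk_Y(G)\leq r^2$.
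Indeed, write $G$ as a sum of at most $r$ products $f(X_u)\,g(X\setminus X_u)$
in which each $f$ is a column of the matrix for~$X_u$. Each $f$ is then a
restriction of~$G$, so it is a sum of at most $r$ products
$f'(X_v)\,f''(X_u\setminus X_v)$.

We split $X$ recursively into pieces. Consider a piece with $p\geq2$ variables.
If it has the form~$X_u$, descend from $u$ to the larger child until reaching a
node $v$ with $|X_v|\leq2p/3$. Then $|X_v|>p/3$, and we split the piece into
$X_v$ and $X_u\setminus X_v$.

Otherwise the piece is $X_u\setminus X_v=Y_1\cup\dots\cup Y_q$, where the $Y_i$
are the leaf sets of the subtrees hanging from the path from $u$ to~$v$, in
order. Choose $i$ such that $Y_1\cup\dots\cup Y_{i-1}$ and
$Y_{i+1}\cup\dots\cup Y_q$ both have size at most $p/2$. Each of these two sets
is a piece or is empty. Separate them from~$Y_i$ using at most two levels, and
split $Y_i$ as in the first case unless it is a singleton. Thus three levels
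reduce the size to at most $2p/3$, which gives the height bound.
\end{proof}

We next need a way to measure subspaces. All vector spaces below have finite
dimension.

\begin{definition}
A \emph{gauge} on a vector space $A$ is a function on its subspaces of the form
\[
  m(K)=\sum_i\alpha_i\,\frac{\dim(K\cap A_i)}{\dim A_i},
\]
where the $A_i$ are finitely many nonzero subspaces of~$A$, and the weights
$\alpha_i\geq0$ have sum at most~$1$.
\end{definition}

For subspaces $S\subseteq A\otimes B\otimes C$, $K\subseteq A$ and
$L\subseteq B$, let $S_{K,L}$ be the image of $S$ in
$(A/K)\otimes(B/L)\otimes C$. The next lemma says that $S$ loses many dimensions
only if $K$ or $L$ is large for a suitable gauge. Moreover, taking the quotient
by a large subspace always decreases a bounded potential, even when $S$ loses no
dimension at all.

\begin{lemma}\label{lem:tensor}
Let $S\subseteq A\otimes B\otimes C$ with $\dim A\leq r$ and $\dim B\leq r$. One
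can define a number $\Phi(S,A,B)\in[0,(1+2\ln r)\dim S]$, invariant under
isomorphisms of $A$ and~$B$, and gauges $m_A$ on~$A$ and $m_B$ on~$B$, such that
for all subspaces $K\subseteq A$ and $L\subseteq B$:
\begin{align}
  \dim S-\dim S_{K,L}&\leq\bigl(m_A(K)+m_B(L)\bigr)\dim S,\label{eq:sub}\\
  \Phi(S_{K,0},A/K,B)&\leq\Phi(S,A,B)-m_A(K)\dim S,\label{eq:progA}\\
  \Phi(S_{0,L},A,B/L)&\leq\Phi(S,A,B)-m_B(L)\dim S.\label{eq:progB}
\end{align}
\end{lemma}

\begin{proof}
If $S=0$, let $\Phi$ and both gauges be zero. Assume now that $N=\dim S\geq1$.

\emph{The potential.} A \emph{frame} consists of bases $(a_i)$ of~$A$, $(b_j)$
of~$B$ and $(f_\ell)$ of~$S$, together with nonnegative reals $p_i$ and $q_j$
such that $\sum_ip_i\leq1$ and $\sum_jq_j\leq1$. Write each nonzero $f\in S$ as
$\sum_{i,j}a_i\otimes b_j\otimes f_{ij}$ with $f_{ij}\in C$, and put
\[
  \omega(f)=\min\{p_iq_j: f_{ij}\neq0\}.
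\]
The \emph{value} of the frame is $\prod_\ell\omega(f_\ell)$. It depends on the
bases only through the pattern of vanishing coefficients. There are finitely
many patterns, and for each one the value is a continuous function of $(p,q)$ on
a compact set. Hence some frame has maximal value~$V$. Uniform weights show that
$r^{-2N}\leq V\leq1$. We define
\[
  \Phi(S,A,B)=N-\ln V.
\]

\emph{The gauges.} Fix an optimal frame, ordered so that the sequences $(p_i)$,
$(q_j)$ and $(\omega(f_\ell))$ are nonincreasing. Let $A_i$ be the span of
$a_1,\dots,a_i$, and let $B_j$ be the span of $b_1,\dots,b_j$. With
$p_{\dim A+1}=0$, define
\[
  m_A(K)=\sum_i(p_i-p_{i+1})\dim(K\cap A_i).
\]
This is a gauge because $\sum_i i(p_i-p_{i+1})=\sum_ip_i\leq1$. Define $m_B$ in
the same way. If $I$ is the set of indices $i$ with
$\dim(K\cap A_i)>\dim(K\cap A_{i-1})$, then summation by parts gives
$m_A(K)=\sum_{i\in I}p_i$. Likewise $m_B(L)=\sum_{j\in J}q_j$ for the analogous
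set~$J$. We abbreviate these two numbers by $\alpha$ and~$\beta$.

\emph{Adapting the frame to $K$ and $L$.} For each $i\in I$, replace $a_i$ by a
vector of $(K\cap A_i)\setminus A_{i-1}$. The spaces $A_i$ are unchanged, and
$K$ is now spanned by the $a_i$ with $i\in I$. Do the same for~$L$. This does
not change~$\omega$: for $\tau>0$, we have $\omega(f)\geq\tau$ exactly when
\[
  f\in\sum_{(i,j)\,:\,p_iq_j\geq\tau}A_i\otimes B_j\otimes C.
\]
Next, let $S_0=S\cap(K\otimes B\otimes C+A\otimes L\otimes C)$. This is the
kernel of the map $S\to S_{K,L}$; let $D$ be its dimension. By the same
triangular change of basis, we ensure that $D$ of the vectors $f_\ell$
span~$S_0$. Each new $f_\ell$ is a combination of the old $f_1,\dots,f_\ell$, so
$\omega(f_\ell)$ does not decrease. The frame is therefore still optimal.

\emph{Proof of \eqref{eq:sub}.} Let $\lambda>0$. Multiply $p_i$ by $1+\lambda$
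for $i\in I$, and then divide all $p_i$ by $1+\lambda\alpha$. Modify the $q_j$
in the same way, using $J$ and~$\beta$. Both sums remain at most~$1$. If
$f_\ell\in S_0$, then each of its nonzero coefficients has $i\in I$ or $j\in J$.
So the value of the frame is multiplied by at least
\[
  \frac{(1+\lambda)^D}{(1+\lambda\alpha)^N(1+\lambda\beta)^N}.
\]
By optimality this factor is at most~$1$. Taking logarithms, dividing
by~$\lambda$ and letting $\lambda$ tend to zero gives $D\leq(\alpha+\beta)N$.

\emph{Proof of \eqref{eq:progA}.} Let $N'=\dim S_{K,0}$. If $N'=0$, the claim
follows from $\Phi(S,A,B)\geq N$ and $\alpha\leq1$. Otherwise some $f_\ell$ has
a nonzero coefficient with $i\notin I$. As $V>0$, this index has $p_i>0$, so
$\alpha<1$. Take as basis of $A/K$ the images of the $a_i$ with $i\notin I$,
with weights $p_i/(1-\alpha)$. Keep the basis and weights of~$B$, and choose a
basis of $S_{K,0}$ among the images of the~$f_\ell$. For each chosen vector,
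$\omega$ is multiplied by at least $1/(1-\alpha)$. Each discarded vector had
$\omega\leq1$. The new frame thus has value at least $V(1-\alpha)^{-N'}$, and
\[
  \Phi(S_{K,0},A/K,B)\leq N'-\ln V+N'\ln(1-\alpha)
  \leq(1-\alpha)N'-\ln V\leq\Phi(S,A,B)-\alpha N.
\]
The proof of \eqref{eq:progB} is symmetric.
\end{proof}

\subsection{Tests}

We now start the proof of Theorem~\ref{thm:main}. The case $G=0$ is trivial, so
assume $G\neq0$. Replacing $r$ by~$r^2$ only affects the constant~$c$. By
Lemma~\ref{lem:balance}, we can therefore fix a v-tree $T$ of height
$h=O(\log n)$ along which $G$ has rank at most~$r$.

Let $\Fun(Y)$ be the space of functions $\{0,1\}^Y\to\FF$. For $f\in\Fun(Y)$ and
a term $t$ on~$Y$, let $f^t\in\Fun(Y)$ be the function that overwrites its
argument by~$t$ and then applies~$f$. The map $f\mapsto f^t$ is linear, its
kernel consists of the functions killed by~$t$, and $(f^t)^{t'}=f^{t\cup t'}$
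for compatible terms. We write $S^t$ for the image of a subspace~$S$.

Let $S\subseteq\Fun(X_u)$ be a subspace and let $v$ be below~$u$. We denote by
$S[v]\subseteq\Fun(X_v)$ the span of all functions obtained from members of~$S$
by fixing the variables of $X_u\setminus X_v$. We call $S$ \emph{thin at~$u$} if
$\dim S[v]\leq r$ for every $v$ below~$u$. Our hypothesis says exactly that the
span of $G$ is thin at the root.

If $S$ is thin at~$u$, then so are its subspaces. So is $S^t$, because
$(S^t)[v]\subseteq(S[v])^{t'}$, where $t'$ is the part of $t$ on~$X_v$. Finally,
$S[v]$ is thin at~$v$, because $(S[v])[v']=S[v']$ for $v'$ below~$v$.

\begin{definition}
A \emph{test} $\mu$ at $u$ is a finite list of nonzero spaces $S$ that are thin
at~$u$, with weights $\mu_S\geq0$ of sum at most~$1$. The \emph{score} of a term
$t$ on $X_u$ is
\[
  \mu(t)=\sum_S\mu_S\left(1-\frac{\dim S^t}{\dim S}\right).
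\]
\end{definition}

Note that $t\subseteq t'$ implies $\mu(t)\leq\mu(t')$. The following lemma
reduces a test to tests at the two children of a node. In it, the term $\rho$
stands for the part of the input discovered so far.

\begin{lemma}\label{lem:split}
Let $\mu$ be a test at~$u$, and let $v$ be an internal node below~$u$, with
children $v_1$ and~$v_2$. To each term $\rho$ on~$X_v$ one can associate tests
$\mu_1^\rho$ at~$v_1$ and $\mu_2^\rho$ at~$v_2$, and a number
$\Psi(\rho)\in[0,1+2\ln r]$, such that for all terms $t_1$ on $X_{v_1}$ and
$t_2$ on $X_{v_2}$ compatible with~$\rho$:
\begin{align}
  \mu(t_1\cup t_2)&\leq\mu(\rho)+\mu_1^\rho(t_1)+\mu_2^\rho(t_2),
  \label{eq:score}\\
  \Psi(\rho\cup t_i)&\leq\Psi(\rho)-\mu_i^\rho(t_i)
  \qquad\text{for }i\in\{1,2\}.\label{eq:pot}
\end{align}
\end{lemma}

\begin{proof}
Write $\rho=\rho_1\cup\rho_2$ with $\rho_i$ on~$X_{v_i}$. For each space $S$
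of~$\mu$, put
\[
  A=(S[v_1])^{\rho_1},\qquad B=(S[v_2])^{\rho_2},\qquad
  C=\Fun(X_u\setminus X_v).
\]
The spaces $A$ and $B$ are thin, and in particular have dimension at most~$r$.
The space $S$ lies in both $S[v_1]\otimes\Fun(X_{v_2})\otimes C$ and
$\Fun(X_{v_1})\otimes S[v_2]\otimes C$, hence in their intersection
$S[v_1]\otimes S[v_2]\otimes C$. Therefore $S^\rho\subseteq A\otimes B\otimes C$.
Apply Lemma~\ref{lem:tensor} to this inclusion, and define
\[
  \Psi(\rho)=\sum_S\frac{\mu_S}{\dim S}\,\Phi(S^\rho,A,B),
\]
which lies in the required interval.

For each $S$, the gauge $m_A$ is given by subspaces $A_i\subseteq A$ and
weights~$\alpha_i$. Let $\mu_1^\rho$ list all these spaces~$A_i$, with weights
$\alpha_i\,\mu_S\dim S^\rho/\dim S$. This is a test at~$v_1$. If $K$ denotes the
kernel of $f\mapsto f^{t_1}$ on~$A$, then
\[
  \mu_1^\rho(t_1)=\sum_S\frac{\mu_S}{\dim S}\,m_A(K)\dim S^\rho.
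\]
Define $\mu_2^\rho$ and the kernel $L\subseteq B$ symmetrically.

The map $f\mapsto f^{t_1}$ identifies $A/K$ with $(S[v_1])^{\rho_1\cup t_1}$,
and similarly for $B/L$. Under these identifications, $(S^\rho)_{K,L}$ is
$S^{\rho\cup t_1\cup t_2}$, while $(S^\rho)_{K,0}$ is $S^{\rho\cup t_1}$ and
$(S^\rho)_{0,L}$ is $S^{\rho\cup t_2}$. Multiply the inequalities of
Lemma~\ref{lem:tensor} by $\mu_S/\dim S$ and sum over~$S$. From
\eqref{eq:progA} and \eqref{eq:progB} we obtain~\eqref{eq:pot}. From
\eqref{eq:sub} we obtain
$\mu(\rho\cup t_1\cup t_2)-\mu(\rho)\leq\mu_1^\rho(t_1)+\mu_2^\rho(t_2)$, which
implies \eqref{eq:score} because scores are monotone.
\end{proof}

We fix the tests $\mu_i^\rho$ once and for all, for each $\mu$, $v$ and~$\rho$.

\subsection{Construction}

Set
\[
  \eta=\frac1{2k},\qquad
  R=\left\lfloor\frac{1+2\ln r}{\eta}\right\rfloor+1=O(k\log r).
\]
Let $\nu$ be the input valuation. For $1\leq j\leq k$ and a test $\mu$ at a
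node~$u$, the procedure $\Search_j(u,\mu)$ returns a term or the symbol~$\bot$.
Each node $v$ below~$u$ may make one \emph{proposal}, as follows.

\begin{itemize}
\item If $v$ is a leaf, let $t$ be the restriction of $\nu$ to that variable.
  The node proposes $t$ if $\mu(t)\geq\eta$.
\item If $v$ is internal and $j=1$, it proposes nothing.
\item If $v$ is internal with children $v_1,v_2$ and $j\geq2$, it starts with
  $\rho=\emptyset$ and performs exactly $R$ \emph{rounds}. In each round it
  calls $\Search_{j-1}(v_1,\mu_1^\rho)$ and $\Search_{j-1}(v_2,\mu_2^\rho)$. If
  at least one call returns a term, it adds the first such term to~$\rho$. After
  the last round, it proposes $\rho$ if $\mu(\rho)\geq\eta$.
\end{itemize}
The procedure returns the first proposal in preorder, or $\bot$ if there is
none.

\subsection{Correctness}

\begin{lemma}\label{lem:search}
If $\Search_j(u,\mu)$ returns a term~$\rho$, then $\rho$ is a term on~$X_u$ with
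$\rho\subseteq\nu$, $|\rho|\leq R^{j-1}$ and $\mu(\rho)\geq\eta$. If it
returns~$\bot$, then
\[
  \mu(t)<(2|t|-1)\,\eta
\]
for every term $t\subseteq\nu$ on~$X_u$ with $1\leq|t|\leq j$.
\end{lemma}

\begin{proof}
We use induction on~$j$. The first claim follows from the construction, since a
proposal is either a single assignment or a union of at most $R$ terms returned
by $\Search_{j-1}$. All terms that occur are contained in~$\nu$, so they are
compatible.

Assume that no node makes a proposal. If $|t|=1$, then $\mu(t)<\eta$, as the
corresponding leaf did not propose~$t$. If $|t|\geq2$, let $v$ be the lowest
common ancestor of the variables of~$t$. Then $t=t_1\cup t_2$, where $t_i$ is a
term on~$X_{v_i}$ and $1\leq|t_i|\leq j-1$.

Consider the rounds at~$v$. By \eqref{eq:pot} and the first claim, every round
in which a call returns a term decreases $\Psi(\rho)$ by at least~$\eta$. Since
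$R\eta>1+2\ln r$, there is a round in which both calls return~$\bot$. Let $\rho$
be the current term in that round. It is contained in the final term at~$v$,
which was not proposed, so $\mu(\rho)<\eta$. By \eqref{eq:score} and the
induction hypothesis,
\[
  \mu(t)<\eta+(2|t_1|-1)\eta+(2|t_2|-1)\eta=(2|t|-1)\eta.\qedhere
\]
\end{proof}

We run $\Search_k$ at the root, with the test $\mu$ that consists of the span
of~$G$ with weight~$1$. We \emph{accept} $\nu$ if the result is~$\bot$. For this
test, $\mu(t)=1$ if $t$ kills~$G$, and $\mu(t)=0$ otherwise. If $G(\nu)\neq0$,
then no term contained in~$\nu$ has positive score, so $\nu$ is accepted. If
some $t\subseteq\nu$ of size at most~$k$ kills~$G$, then $t$ is nonempty because
$G\neq0$, and $\mu(t)=1>(2k-1)\eta$, so $\nu$ is rejected.

\subsection{Bounding the Pathwidth}

It remains to implement the procedure as a circuit. We use the fact that the
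pattern of recursive calls does not depend on~$\nu$. A call to $\Search_j$ is
identified by its \emph{address}: a sequence of $k-j$ triples, each giving a
node, one of its $R$ rounds, and one of its children. The address determines the
node of the call. Only the test depends on the input, and it is a function of
the current terms $\rho$ in the enclosing rounds.

\paragraph{Registers.}
For each call $\Search_j(u,\mu)$ and each node $v$ below~$u$, we place at most
$R+1$ \emph{registers} at~$v$. If $v$ performs rounds, one register per round
holds the value of~$\rho$ after that round. An \emph{output} register holds the
first proposal made below~$v$, or~$\bot$. The result of the call is thus the
output register at~$u$. Each of these registers holds $\bot$ or a term of size
at most $R^{j-1}$, and so takes $O(R^{j-1}\log n)$ bits.

The dependencies between registers are acyclic, and are as follows. The test
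$\mu$ is determined by registers above~$u$. The register for a round at~$v$ is
determined by the register for the previous round, if any, and by the results of
two calls, which are stored at the children of~$v$. The output register at~$v$
is determined by~$\mu$, by the last term at~$v$ (or the variable, if $v$ is a
leaf), and by the output registers at the children of~$v$. In summary:

\begin{quote}
$(*)$ Each bit at $v$ is a function of earlier bits located above~$v$ or at the
children of~$v$, and of the variable $v$ if $v$ is a leaf.
\end{quote}

Let us count the bits at a node~$v$. If a call places registers at~$v$, then all
nodes and children in its address are above~$v$. Each triple is then determined
by its node and its round, which leaves at most $hR$ choices. Hence the number
of bits at~$v$ is at most
\[
  b=\sum_{j=1}^k(hR)^{k-j}\,(R+1)\cdot O(R^{j-1}\log n)=O(h^{k-1}R^k\log n).
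\]

\paragraph{The path decomposition.}
List the leaves of $T$ from left to right. For each leaf~$x$, form a bag $B_x$
containing the variable~$x$, the bits at the root, and the bits at the children
of all nodes above~$x$. It has at most $2hb+1$ elements. A bit at a non-root
node $v$ occurs exactly in the bags of the leaves below the parent of~$v$, and
these leaves form an interval.

By $(*)$, a bit at $v$ and all its arguments belong to $B_x$, for any leaf $x$
below~$v$. We compute this bit by a DNF over its arguments. The bit itself is
the $\vee$-gate, and each $\wedge$-gate receives its own $\neg$-gates. For each
of these $\wedge$-gates, insert next to~$B_x$ a consecutive run of copies
of~$B_x$. Each copy also contains the $\wedge$-gate and at most one of its
$\neg$-gates, and each $\neg$-gate appears in one copy. All wires are now
covered, and every gate occupies an interval of bags.

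The resulting circuit has pathwidth at most
$2hb+2=O\bigl((hR)^k\log n\bigr)$. As $h=O(\log n)$ and $R=O(k\log r)$, this
proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Lower Bounds on (d-)SDNNFs}\label{sec:lower}

We now identify the obstruction to compiling a given formula. The lower bounds
of~\cite{AMS} count the clauses that a cut splits, and then use the degree bound
to extract many clauses that do not interfere with each other. We instead make
non-interference part of the definition.

\paragraph{Free splitwidth.}
Fix $Y\subseteq X$. Each clause of a CNF has two \emph{halves}: its \emph{inner}
half is the disjunction of its literals on~$Y$, and its \emph{outer} half is the
disjunction of the others. An empty half is false. No model falsifies both
halves of a clause.

\begin{definition}
A set $F$ of clauses of a CNF $\phi$ is \emph{free at~$Y$} if, for every
$E\subseteq F$, some model of~$\phi$ falsifies the inner halves of all clauses
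of~$E$ and the outer halves of all clauses of $F\setminus E$. The \emph{free
splitwidth} $\fsw(\phi)$ is the least $w$ for which there is a v-tree such that,
at each of its nodes~$u$, all sets free at~$X_u$ have size at most~$w$.
\end{definition}

If all literals of $\phi$ have the same sign, this is a notion on the hypergraph
of~$\phi$. Namely, $F$ is free exactly when, however we choose one half of each
of its clauses, the union of the chosen halves contains no clause of~$\phi$. For
a graph, this says that $F$ is an induced matching whose edges cross the cut, so
free splitwidth is sim-width~\cite{KKST}.

The \emph{dncpi-sets} of~\cite{AMS} are sets of pairwise disjoint clauses whose
union contains no other clause. Such a set is free at any cut that splits all
its clauses. The combinatorial lemmas of \cite[Section~6]{AMS} therefore give
$\fsw(\phi)\geq\lfloor\tw(\phi)/(3k^3d^2)\rfloor$ for a monotone CNF of
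arity~$k$ and degree~$d$. Thus the first item below extends the lower bound of
that paper, and the second shows that, for bounded arity, large free sets are
the only obstruction.

\begin{theorem}\label{thm:char}
Let $\phi$ be a CNF of arity~$k$, and let $w=\fsw(\phi)$.
\begin{enumerate}
\item Every SDNNF for $\phi$ has size at least $2^w$, and every d-SDNNF for
  $\neg\phi$ has size at least $2^w-1$.
\item We have $\cpw(\phi)\leq O\bigl(k^3(w+1)\log^3n\bigr)^k\log n$. Hence
  $\phi$ and $\neg\phi$ have d-SDNNFs and uOBDDs of size
  $2^{(k(w+1)\log n)^{O(k)}}$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas that compare free sets and ranks at a single cut.
Both hold for any arity and over any field.

\begin{lemma}\label{lem:fool}
If $F$ is free at~$Y$, then $\rk_Y(\phi)\geq2^{|F|}$, and the set of models of
$\phi$ is not a union of fewer than $2^{|F|}$ rectangles for~$Y$.
\end{lemma}

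\begin{proof}
For $E\subseteq F$, let $\nu_E$ be a model given by the definition. Let
$P(E,E')$ be the value of~$\phi$ on the valuation that follows $\nu_E$ on~$Y$
and $\nu_{E'}$ elsewhere. Then $P(E,E)=1$. If $E\not\subseteq E'$, any clause of
$E\setminus E'$ has both halves falsified, so $P(E,E')=0$. Ordering subsets by
size makes $P$ triangular with unit diagonal, which gives the rank bound.
Moreover, if $E\neq E'$, then $P(E,E')=0$ or $P(E',E)=0$. So no rectangle of
models contains both $\nu_E$ and~$\nu_{E'}$.
\end{proof}

For the converse, we use the halving argument with which Alon, Hanneke, Holzman
and Moran~\cite{AHHM} disambiguate partial concept classes.

\begin{lemma}\label{lem:rank}
If $\phi$ has $m$ clauses and all sets free at~$Y$ have size at most~$w$, then
\[
  \log\rk_Y(\phi)\leq(w+1)\log^2(m+1).
\]
\end{lemma}

\begin{proof}
For a set $M$ of models, let $N(M)$ be the number of sets of clauses whose
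freeness can be witnessed by models in~$M$. Then $N(M)\leq(m+1)^w$. The empty
set of clauses shows that $N(M)\geq1$ when $M$ is nonempty, while
$N(\emptyset)=0$.

Consider a clause~$\gamma$, and let $M_1$ and $M_2$ be the sets of models in~$M$
that falsify its inner and outer half respectively. We claim that
$N(M_1)+N(M_2)\leq N(M)$. A set $F$ counted by $N(M_1)$ or $N(M_2)$ does not
contain~$\gamma$, because no model falsifies both halves. It is counted by
$N(M)$, and if it is counted by both $N(M_1)$ and $N(M_2)$, then
$F\cup\{\gamma\}$ is counted by $N(M)$ as well. This proves the claim. We can
therefore designate a \emph{light} half of each clause, depending on~$M$, whose
set $M_i$ satisfies $N(M_i)\leq N(M)/2$.

Two players hold the restrictions of a valuation $\nu$ to $Y$ and to
$X\setminus Y$. They start with $M$ equal to the set of all models, and repeat
the following step. If $M$ is empty, they reject. Otherwise the first player
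names the first clause whose light half is inner and falsified by~$\nu$. If
there is none, the second player does the same for outer halves. If neither
names a clause, they accept. Otherwise they keep in~$M$ only the models that
falsify the light half of the named clause.

If $\nu$ is a model, it stays in~$M$ and is never rejected. If $\nu$ is
accepted, it satisfies a half of every clause and is a model. Each named clause
at least halves $N(M)$, so at most $w\log(m+1)+1$ clauses are named. Their
sequence determines the transcript, and the inputs with a given transcript form
a rectangle. So the models are partitioned into at most $(m+1)^{w\log(m+1)+1}$
rectangles, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Every v-tree has a node $u$ with a set of at least $w$ clauses free at~$X_u$.
The bound for $\phi$ follows from Lemma~\ref{lem:fool} and
Theorem~\ref{thm:rect}. If $\neg\phi$ has a d-SDNNF of size~$s$ with this
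v-tree, then $2^w\leq\rk_{X_u}(\phi)\leq\rk_{X_u}(\neg\phi)+1\leq s+1$.

For the second item, note that $m+1\leq(2n+1)^k$. By Lemma~\ref{lem:rank},
$\phi$ has rank at most~$r$ along an optimal v-tree, where
$\log r=O(k^2(w+1)\log^2n)$. Apply Theorem~\ref{thm:main} to $G=\phi$, and then
Theorem~\ref{thm:ams} to $\phi$ and~$\neg\phi$.
\end{proof}

\paragraph{Consequences.}
Chaining the two items of Theorem~\ref{thm:char} gives the announced converse to
Theorem~\ref{thm:ams}.

\begin{corollary}\label{cor:collapse}
Let $f$ be a Boolean function and let $s\geq n$. Assume that $f$ has a CNF of
arity~$k$ and an SDNNF of size at most~$s$, or that it has a DNF of arity~$k$
and a d-SDNNF of size at most~$s$. Then $\cpw(f)\leq(k\log s)^{O(k)}$, and both
$f$ and $\neg f$ have d-SDNNFs and uOBDDs of size $2^{(k\log s)^{O(k)}}$.
\end{corollary}

\begin{proof}
By the first item, the CNF for $f$, or for $\neg f$ in the second case, has free
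splitwidth at most $\log(s+1)$. Now apply the second item.
\end{proof}

When $s$ is polynomial in~$n$, these sizes are quasi-polynomial for
constant~$k$, and remain $2^{n^{o(1)}}$ for $k=o(\log n/\log\log n)$.
Determinism is needed in the DNF case: every DNF has an SDNNF of size polynomial
in its own, whatever its width. We can summarize the situation as follows.

\begin{corollary}\label{cor:equiv}
For any family of CNFs $\phi$ of bounded arity, the following are equivalent:
\begin{enumerate}
\item $\fsw(\phi)$ is polylogarithmic;
\item some field-valued function that is nonzero exactly on the models of~$\phi$
  has quasi-polynomial rank along a v-tree;
\item $\cpw(\phi)$ is polylogarithmic;
\item $\ctw(\phi)$ is polylogarithmic;
\item $\phi$ has d-SDNNFs of quasi-polynomial size;
\item $\phi$ has SDNNFs of quasi-polynomial size;
\item $\neg\phi$ has d-SDNNFs of quasi-polynomial size.
\end{enumerate}
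\end{corollary}

\begin{proof}
Lemma~\ref{lem:rank} gives $1\Rightarrow2$, and Theorem~\ref{thm:main} gives
$2\Rightarrow3$. The implications $3\Rightarrow4$ and $5\Rightarrow6$ are
immediate. Theorem~\ref{thm:ams} gives $4\Rightarrow5$ and $4\Rightarrow7$. The
first item of Theorem~\ref{thm:char} gives $6\Rightarrow1$ and $7\Rightarrow1$.
\end{proof}

\section{A Lower Bound on Determinization}\label{sec:tight}

The size bound of Corollary~\ref{cor:collapse} cannot be made polynomial, even
for monotone formulas of arity two. We use the classical gap between covers and
rank for disjointness of small sets (see~\cite{KN}), placed on an expander so
that no v-tree avoids it.

\begin{proposition}\label{prop:tight}
For infinitely many $n$, there is a monotone CNF of arity two on $n$ variables
that has an SDNNF of size $n^{O(1)}$, but whose d-SDNNFs have size
$n^{\Omega(\log n)}$.
\end{proposition}

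\begin{proof}
Take a family of 3-regular expanders~\cite{HLW}. There is $\varepsilon>0$ such
that, in each graph $\Gamma$ of the family, with $n$ vertices, at least
$\varepsilon n$ edges leave any set of between $n/3$ and $2n/3$ vertices. Let
$\ell=\lceil\log n\rceil$. Starting from a proper 4-coloring, partition the
vertices into $g\leq\ell+4$ independent \emph{groups}, each of size at most
$\lceil n/\ell\rceil$. Let $\phi$ have a clause $x\vee y$ whenever $x$ and $y$
are adjacent in~$\Gamma$ or are distinct members of one group. A valuation is a
model exactly when its false variables form an independent set of~$\Gamma$ with
at most one vertex per group.

\emph{Upper bound.} Mark each vertex independently with probability $1/2$, and
let $J$ be the set of marked vertices with no marked neighbor. Then $J$ is
independent in~$\Gamma$. It contains any given independent set of size at
most~$g$ with probability at least $2^{-4g}$. There are at most $(n+1)^g$ such
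sets. By a union bound, there is a list of $O(2^{4g}g\log n)=n^{O(1)}$
independent sets $J$ such that each of them is contained in a member of the
list. For each listed~$J$, an OBDD of linear size checks that the false
variables lie in~$J$ and that each group has at most one of them. All these
OBDDs can use the same order, which lists the groups one after another. Their
disjunction yields an SDNNF for~$\phi$ of polynomial size.

\emph{Lower bound.} Any v-tree has a node $u$ with $n/3\leq|X_u|\leq2n/3$. An
edge of~$\Gamma$ meets, or is joined by an edge to, at most $12$ other edges. So
the edges leaving $X_u$ include an induced matching of~$\Gamma$ with at least
$\delta n$ edges, where $\delta=\varepsilon/13$. The \emph{type} of a matching
edge is the ordered pair of the groups of its endpoints inside and
outside~$X_u$. These two groups are distinct.

Let $q=\lceil\delta n/(2g^2)\rceil$, and discard the types with fewer than $q$
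edges. At least $\delta n/2$ edges remain. Greedily select remaining types that
share no group. Each selection rules out at most $2\lceil n/\ell\rceil$ edges,
so we select $p=\Omega(\log n)$ types. Keep $q$ edges of each.

Consider the rows obtained by choosing one kept edge of each type and making
false exactly their endpoints in~$X_u$. Define columns in the same way, with the
endpoints outside~$X_u$. A row and a column together make at most one variable
per group false. As the matching is induced, they satisfy $\phi$ exactly when
they choose different edges in every type. This submatrix is the $p$-th
Kronecker power of the $q\times q$ matrix with zeros on the diagonal and ones
elsewhere. For large $n$, its rank over the rationals is
$q^p=n^{\Omega(\log n)}$. We conclude by Theorem~\ref{thm:rect}.
\end{proof}

By Theorem~\ref{thm:ams}, these formulas have circuit treewidth
$\Omega(\log^2n)$. So the width bound of Corollary~\ref{cor:collapse} cannot be
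made linear in $\log s$ either.

\section{Application to Query Lineages}\label{sec:lineages}

\paragraph{Preliminaries.}
Let $Q$ be a Boolean union of conjunctive queries with disequalities, and let
$I$ be an instance with $n$ facts. The \emph{lineage} of $Q$ on~$I$ has one
variable per fact, and is true on the subinstances that satisfy~$Q$. A
\emph{minimal match} is an inclusion-minimal such subinstance. Leaving aside
constant lineages, the lineage is the negation of the CNF
\[
  \bigwedge_{M\text{ minimal match}}\ \bigvee_{x\in M}\neg x.
\]
We write $w(Q,I)$ for the free splitwidth of this CNF. All its literals have the
same sign, so $w(Q,I)$ is the parameter of the hypergraph of minimal matches
described in Section~\ref{sec:lower}.

\paragraph{Problem statement.}
One line of work asks which queries have small lineages on all
instances~\cite{JS,BS,MV}. Another asks which instances give small lineages for
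all queries; there, the lower bound of~\cite{AMS} uses special queries, called
intricate, on signatures of arity two. Our results let us treat each combination
of a query and an instance family on its own.

\begin{corollary}\label{cor:lineage}
For every union of conjunctive queries with disequalities~$Q$, over any
signature, there is a constant $c_Q$ with the following property. For every
instance $I$ with $n\geq4$ facts and a nonconstant lineage, the least size $s$
of a d-SDNNF for the lineage satisfies
\[
  2^{w(Q,I)}-1\ \leq\ s\ \leq\ 2^{((w(Q,I)+1)\log n)^{c_Q}}.
\]
On any family of such instances, $s$ is quasi-polynomial if and only if $w(Q,I)$
is polylogarithmic, if and only if the lineages have circuits of polylogarithmic
treewidth.
\end{corollary}

\begin{proof}
A minimal match has no more facts than $Q$ has atoms, so the CNF above has
bounded arity. Apply Theorem~\ref{thm:char} and Corollary~\ref{cor:equiv}.
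\end{proof}

Condition~2 of Corollary~\ref{cor:equiv} adds a statement about negative
weights. Suppose that the lineage is computed by a tensor network shaped like a
v-tree, with bond dimension $r$ and arbitrary signed coefficients. Then it has
rank at most~$r$ along this tree. If $r$ is quasi-polynomial, the lineage
therefore also has a d-SDNNF of quasi-polynomial size. In this structured
setting, the cancellations of inclusion--exclusion can be replaced by disjoint
case distinctions at quasi-polynomial cost.

\section{Conclusion}

For formulas of bounded arity, width and structure describe the same functions
up to quasi-polynomial size, with no assumption of degree or monotonicity. A CNF
has SDNNFs of quasi-polynomial size exactly when it has circuits of
polylogarithmic treewidth, and the same holds for DNFs and d-SDNNFs. Free
splitwidth determines when this happens.

Three questions seem natural. First, can the exponent $O(k)$ in
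Theorem~\ref{thm:main} be lowered, or even made independent of the arity? Our
lower bound only shows that width $\Omega(\log^2s)$ may be needed. Second, can
the narrow circuit be found in quasi-polynomial time from a given SDNNF? With
our proof, this would call for an algorithmic version of Lemma~\ref{lem:tensor}.
Third, given a monotone formula of bounded arity and polylogarithmic free
splitwidth, can one find in quasi-polynomial time a v-tree on which all free
sets have polylogarithmic size?

\begin{thebibliography}{99}
\small

\bibitem{AUY} A.~V. Aho, J.~D. Ullman, and M.~Yannakakis. On notions of
information transfer in VLSI circuits. In \emph{STOC}, 1983.

\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC
learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem{ACMS} A.~Amarilli, F.~Capelli, M.~Monet, and P.~Senellart. Connecting
knowledge compilation classes and width parameters. \emph{Theory of Computing
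Systems}, 2020. arXiv:1811.02944.

\bibitem{AMS} A.~Amarilli, M.~Monet, and P.~Senellart. Connecting width and
structure in knowledge compilation. In \emph{ICDT}, 2018. Extended version:
arXiv:1709.06188.

\bibitem{ABLV} M.~Arenas, O.~Broadrick, V.~Liew, and G.~Van den Broeck. d-DNNF
is not polynomially closed under negation. arXiv:2612.32138, 2026.

\bibitem{BKR} B.~Bergougnoux, T.~Korhonen, and I.~Razgon. New width parameters
for independent set: one-sided-mim-width and neighbor-depth. In \emph{WG}, 2023.

\bibitem{BCMS15} S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky. On compiling
CNFs into structured deterministic DNNFs. In \emph{SAT}, 2015.

\bibitem{BCMS16} S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky. Knowledge
compilation meets communication complexity. In \emph{IJCAI}, 2016.

\bibitem{BS} S.~Bova and S.~Szeider. Circuit treewidth, sentential decision, and
query compilation. In \emph{PODS}, 2017.

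\bibitem{TDD} F.~Capelli, Y.~Choi, S.~Mengel, M.~Mu\~noz, and G.~Van den Broeck.
A canonical generalization of OBDD. arXiv:2604.05537, 2026.

\bibitem{CVZ} M.~Christandl, P.~Vrana, and J.~Zuiddam. Universal points in the
asymptotic spectrum of tensors. \emph{Journal of the AMS}, 2023.

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their
applications. \emph{Bulletin of the AMS}, 2006.

\bibitem{JS} A.~Jha and D.~Suciu. On the tractability of query compilation and
bounded treewidth. In \emph{ICDT}, 2012.

\bibitem{KKST} D.~Y. Kang, O.~Kwon, T.~J.~F. Str{\o}mme, and J.~A. Telle. A
width parameter useful for chordal and co-comparability graphs.
\emph{Theoretical Computer Science}, 2017.

\bibitem{Kempf} G.~R. Kempf. Instability in invariant theory. \emph{Annals of
Mathematics}, 1978.

\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}.
Cambridge University Press, 1997.

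\bibitem{LS} L.~Lov\'asz and M.~Saks. Communication complexity and combinatorial
lattice theory. \emph{Journal of Computer and System Sciences}, 1993.

\bibitem{MV} S.~Mengel and H.~Vinall-Smeeth. New compilation lower bounds for
lineages. arXiv:2612.18629, 2026.

\bibitem{PD} K.~Pipatsrisawat and A.~Darwiche. A lower bound on the size of
decomposable negation normal form. In \emph{AAAI}, 2010.

\bibitem{Razgon} I.~Razgon. Classification of OBDD size for monotone 2-CNFs.
arXiv:2103.09115, 2021.

\bibitem{Strassen} V.~Strassen. Degeneration and complexity of bilinear maps:
some asymptotic spectra. \emph{Journal f\"ur die reine und angewandte
Mathematik}, 1991.

\bibitem{SORK} D.~Suciu, D.~Olteanu, C.~R\'e, and C.~Koch. \emph{Probabilistic
Databases}. Morgan \& Claypool, 2011.

\bibitem{VS} H.~Vinall-Smeeth. Structured d-DNNF is not closed under negation.
In \emph{IJCAI}, 2024.

\end{thebibliography}

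\end{document}
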